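# A Converse Convergence Theorem for Neural Network-Based Hamilton–Jacobi Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepReach approximates the value function of a differential game by minimizing the residual of a Hamilton–Jacobi–Isaacs (HJI) equation over smooth neural networks. Its sup-norm loss is known to have infimum zero when the equation has a classical solution. We prove a converse. For real-analytic games with an inactive obstacle, in any dimension and with no convexity of the Hamiltonian, the loss can be driven to zero *if and only if* the value function is classical away from finitely many exceptional levels. The same condition is equivalent to the existence of arbitrarily tight smooth upper and lower certificates, and to the existence of near-optimal Lipschitz feedbacks for both players. For general reachability problems, including bang-bang ones, we show that crossing characteristics obstruct all three. The proofs use the microlocal theory of sheaves. On the standard collision avoidance benchmark, every continuously differentiable function has loss at least $0.083$, and exact minimizers of the loss do not converge to the value function.

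## 1. Introduction

Hamilton–Jacobi (HJ) reachability describes the unsafe states of a controlled system as a sublevel set of the value function $V$ of a differential game. DeepReach [3] approximates $V$ by a smooth neural network, trained on the residual of the associated HJI equation. Hofgard [14] proposed measuring this residual in the supremum norm. Assuming that $V$ is a classical solution, he showed that networks with arbitrarily small loss exist and that they converge uniformly to $V$. He asked whether the theory extends to equations without classical solutions.

One half of that question is settled: a uniformly small residual implies a uniformly small error, however rough $V$ is [19]. Such a guarantee is useful only if a small residual can be achieved. Since the networks may have derivatives that oscillate or blow up as the loss decreases, it is not clear that a vanishing loss should say anything about the regularity of $V$.

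We show that it does. If the loss can vanish, then $V$ is constant along every regular characteristic, and the characteristics that reach a given point form a set with trivial cohomology whenever that set is compact (Theorem 4.1). For analytic games this set must be a single point, so $V$ is continuously differentiable (Theorem 4.2). In this class, the classical solution hypothesis is therefore necessary. The conclusion applies equally to any method that brackets $V$ between smooth sub- and supersolutions, and to any pair of neural policies. We also show that the obstruction is present, with an explicit size, in the example used in [3, 14] (Theorem 5.1).

## 2. Related Work

The use of a sup-norm loss for HJ equations goes back to Wang et al. [21]. Bounds on the error in terms of a uniform residual appear in [18, 19], and Givens et al. [11] train towards smooth subsolutions. These works take a small residual, or a certificate, as their hypothesis. Jimenez et al. [16] show that mean-square training can select wrong solutions, and observe in an explicit convex example that rounding a ridge leaves a residual of order one. Esteve-Yagüe, Tsai and Osher [8] exhibit a positive infimum for a least-squares residual of the inviscid Burgers equation.

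The closest regularity theorem is that of Barron, Cannarsa, Jensen and Sinestrari [5]: for strictly convex Hamiltonians, a function that is a viscosity solution in both time directions is $C^1$. A uniform limit of smooth functions with vanishing residual has this property, so their theorem gives the converse in the strictly convex case. The Hamiltonians of games are generally neither convex nor concave, and Remark 4.3 shows that test functions can miss the obstruction altogether.

The link between smooth certificates and continuous feedback is due to Artstein [1], and it has long been known that continuous strategies can be suboptimal in games [17]. Topological obstructions to barrier functions are studied in [2]. We are not aware of an earlier criterion that is both necessary and sufficient for nonconvex games.

Our main tool is the microsupport of Kashiwara and Schapira [10]. The idea of using it to define a differential for continuous functions, and the stability of that differential under uniform limits, are due to Vichery [20]. We combine these with propagation of the microsupport, Sato's triangle, and the fundamental class of a real-analytic set [7].

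## 3. Mathematical Background

### 3.1. HJ Reachability and DeepReach

Consider $\dot x=f(x,u,d)$ on $[0,T]\times\mathbb R^n$, with control $u\in\mathcal U$, disturbance $d\in\mathcal D$ and unsafe set $\{\ell\le 0\}$. We assume the following throughout.

**Assumption A.** *The sets $\mathcal U,\mathcal D$ are compact and $\ell$ is Lipschitz. Moreover $f(x,u,d)=f_1(x,u)+f_2(x,d)$, where $f_1,f_2$ are continuous and uniformly Lipschitz in $x$, and the sets $f_1(x,\mathcal U)$ and $f_2(x,\mathcal D)$ are convex.*

This includes control-affine systems with convex input sets. The Hamiltonian
$$H(x,p)=\max_{u}\langle p,f_1(x,u)\rangle+\min_d\langle p,f_2(x,d)\rangle$$
is positively homogeneous in $p$. Every positively homogeneous $H$ that is smooth for $p\neq0$, with derivatives up to order two bounded on $\{|p|=1\}$, has this form, because $H+c|p|$ is convex in $p$ for large $c$.

We treat two problems together. For the *tube problem* put $g=\ell$, and for the *set problem* put $g=+\infty$. The control maximizes, and the disturbance minimizes,
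$$J=\min\Big\{\ell(x(T)),\ \min_{s\in[t,T]}g(x(s))\Big\}.$$
The game has a locally Lipschitz value $V(t,x)$, which is the viscosity solution of
$$R[V]:=\min\{\partial_tV+H(x,\nabla V),\ g-V\}=0,\qquad V(T,\cdot)=\ell;\tag{3.1}$$
see [4, 9]. For a compact $K\subset\mathbb R^n$ and a fixed $\lambda>0$, the loss of [14] is
$$L_K(w)=h_1+\lambda h_2,\qquad h_1=\max_K|w(T,\cdot)-\ell|,\qquad h_2=\max_{[0,T]\times K}|R[w]|.$$
Networks with a smooth, bounded, nonconstant activation are $C^1$-dense on compact sets [15]. The infimum of $L_K$ over such networks is thus its infimum over all $C^1$ functions.

A $C^1$ function $w^-$ is a *lower certificate* on $K$ if $R[w^-]\ge0$ on $[0,T]\times K$ and $w^-(T,\cdot)\le\ell$ on $K$. An *upper certificate* $w^+$ satisfies the two reverse inequalities.

A *feedback* for the control is a Lipschitz vector field $\kappa(t,x)\in f_1(x,\mathcal U)$. A $\kappa$-trajectory solves $\dot x=\kappa(s,x)+f_2(x,d(s))$ for some measurable $d$, and $V^-_\kappa(t,x)$ is the infimum of $J$ over the $\kappa$-trajectories from $(t,x)$. Feedbacks $\delta(t,x)\in f_2(x,\mathcal D)$, $\delta$-trajectories and the supremum $V^+_\delta$ are defined symmetrically. Both functions are locally Lipschitz. Since feedbacks induce nonanticipative strategies,
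$$V^-_\kappa\le V\le V^+_\delta.\tag{3.2}$$

### 3.2. Characteristics

The characteristic with terminal point $\xi$ is the solution $(X,P)(s;\xi)$ of
$$\dot X=H_p(X,P),\qquad \dot P=-H_x(X,P),\qquad (X,P)(T)=(\xi,\nabla\ell(\xi)).$$
We call it *regular down to time $t$* if:

1. $\ell$ is $C^\infty$ near $\xi$, and the solution exists on $[t,T]$ inside the open set where $H$ is $C^\infty$;
2. in the tube problem, $H(\xi,\nabla \ell(\xi))<0$ and $\ell(X(s;\xi))>\ell(\xi)$ for $t\le s<T$.

Let $\mathcal R_t$ be the set of such $\xi$. It is open, because $\frac{d}{ds}\ell(X)=H(\xi,\nabla\ell(\xi))$ at $s=T$ by homogeneity. For a bang-bang system with smooth data, the first condition holds along every characteristic that avoids the switching surfaces. We write
$$Z(t,x)=\{\xi\in\mathcal R_t: X(t;\xi)=x\}.$$
The next assumption is used only in Theorem 4.2.

**Assumption B.** *There is a finite set $\Sigma\subset\mathbb R$ such that $\ell$ is real-analytic on $N=\{\ell\notin\Sigma\}$. For every $\xi\in N$, the characteristic exists on $[0,T]$ inside the open set where $H$ is real-analytic. In the tube problem, we also require $H(\xi,\nabla\ell(\xi))<0$ on $N$.*

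The first two requirements hold whenever $H$ is analytic for $p\ne0$ and $\ell$ is analytic without critical points on $N$, since $|\dot P|\le C|P|$ prevents $P$ from vanishing. A nonconvex example is
$$H(x,p)=\langle a(x),p\rangle+|B_1(x)^\top p|-|B_2(x)^\top p|,$$
with analytic coefficients and $B_1,B_2$ of rank $n$. The last requirement says that every level set of $\ell$ in $N$ is entirely usable, in the terminology of Isaacs. It makes the obstacle $g$ inactive at those levels.

### 3.3. Baseline Collision Avoidance Application

The benchmark of [3, 14] is the tube problem for two aircraft in relative coordinates:
$$\dot x_1=-v+v\cos\theta+ux_2,\qquad \dot x_2=v\sin\theta-ux_1,\qquad\dot\theta=d-u.\tag{3.3}$$
Here $u$ and $d$ are the turn rates of the evader and the pursuer. We use the parameters of [3]:
$$v=\tfrac34,\qquad |u|,|d|\le3,\qquad \ell=\sqrt{x_1^2+x_2^2}-\tfrac14,\qquad T=1.$$
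The loss is evaluated on $K=[-1,1]^2\times(\mathbb R/2\pi\mathbb Z)$. The experiments in [14] take $\lambda=150$.

## 4. Theoretical Guarantees

All proofs are given in Appendix A. We compare three properties, each required for every compact $K\subset\mathbb R^n$ and every $\varepsilon>0$.

- **(I)** Some smooth neural network $w$ has $L_K(w)\le\varepsilon$.
- **(II)** There are lower and upper certificates on $K$ with $|w^+-w^-|\le\varepsilon$ on $[0,T]\times K$.
- **(III)** There are feedbacks $\kappa,\delta$ with $V^+_\delta-V^-_\kappa\le\varepsilon$ on $[0,T]\times K$.

Our first result needs only Assumption A.

**Theorem 4.1.** *We have* (I) $\Rightarrow$ (II) $\Rightarrow$ (III). *If* (III) *holds and $0<t<T$, then:*

*(a) $V(t,X(t;\xi))=\ell(\xi)$ for every $\xi\in\mathcal R_t$;*

*(b) every nonempty, compact, relatively open subset of $Z(t,x)$ is all of $Z(t,x)$, and has the mod $2$ Čech cohomology of a point.*

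This gives a test for failure that requires no knowledge of $V$. Suppose that two distinct regular characteristics reach the same point at a time $t>0$. If their terminal values differ, or if $\det D_\xi X(t;\xi)\ne0$ at one of them, then (I), (II) and (III) all fail.

For analytic games we obtain a complete answer.

**Theorem 4.2.** *Under Assumptions A and B, each of* (I), (II) *and* (III) *is equivalent to the following property.*

- **(IV)** *$V$ is $C^1$ on $\{(t,x):0<t\le T,\ V(t,x)\notin\Sigma\}$.*

*In particular, if $\Sigma=\emptyset$, the loss can be driven to zero on every compact set if and only if $V$ is a classical solution of (3.1) on $(0,T]\times\mathbb R^n$.*

The proof attaches to $V$ a closed set $\partial V$ of covectors, defined through the local cohomology of its epigraph. Each player's feedback places $\partial V$ on one side of the hypersurface $\{q_t+H=0\}$, so $\partial V$ lies in it. This forces $\partial V$ to be a union of characteristics. Because the epigraph is topologically a half-space, the fibers of $\partial V$ have trivial cohomology. A compact analytic set with trivial mod $2$ cohomology is a point.

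**Remark 4.3.** Viscosity test functions do not detect the failure of (I) in general. Take the set problem for $\dot x=u$, $|u_1|+|u_2|\le1$, with $V=|x_1|-|x_2|+T-t$. Every smooth function that touches $V$ from either side satisfies the equation at the contact point. However, under any feedback the trajectories from $(\pm2T,0)$ at time $0$ end on opposite sides of $\{x_1=0\}$. Some trajectory from the segment between them ends on that line. It has $J\le0$ although its initial value is at least $T$, so (III) fails.

**Remark 4.4.** The requirements on $H$ in Assumption B cannot simply be dropped. In the set problem with $H=|p_1|$ and $\ell=x_3+\tanh x_1\tanh x_2$,
$$V=x_3+\tanh(x_2)\tanh\big(x_1+(T-t)\operatorname{sgn}x_2\big)$$
has kinks at every level. Yet replacing $\operatorname{sgn}x_2$ by $\tanh(x_2/\varepsilon)$ gives a loss of at most $\lambda\varepsilon$. In the tube problem with $H=p_1$ and $\ell=x_2+\sin x_1$, the obstacle is active. Again $V$ has kinks at every level, and mollification drives the loss to zero because $H$ is linear.

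## 5. The Baseline Example

The Hamiltonian of (3.3) is not smooth, so Theorem 4.2 does not apply to it. The passage from a small loss to a feedback can, however, be made quantitative.

**Theorem 5.1.** *Consider the problem of Section 3.3, and let $w\in C^1([0,1]\times K)$.*

*(a) If $\lambda\ge3$, then $L_K(w)\ge0.083$.*

*(b) If $\lambda=150$ and $|w-V|\le0.039$ on $[0,1]\times K$, then $w$ has a larger loss than the constant function $-\frac14$.*

The bound in (a) is about one third of the collision radius. It shows that this example has no classical solution, contrary to what is assumed in [14], and that the hypothesis of the convergence theorem there is never met on it. By (b), an exact minimizer over any class of smooth networks that contains the constants has error greater than $0.039$. Both statements concern the true supremum. A maximum over sampled points can be much smaller, because the residual may be large only on a set of small volume.

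## 6. Conclusions and Future Work

Under Assumption B, a vanishing sup-norm loss, tight smooth certificates and near-optimal Lipschitz feedbacks are each equivalent to classical solvability away from the exceptional levels. When that fails, no smooth architecture or optimizer can drive the loss to zero. A convergent method must then change the objective, for instance by discretizing the residual as in [6], or give up smoothness.

For nonsmooth Hamiltonians and active obstacles we have proved only a necessary condition, and Remark 4.4 shows that some kinks are then harmless. We do not know whether (III) implies (I) under Assumption A alone.

## Appendix A. Technical Proofs

We write $z=(t,x)$ and $q=(q_t,p)$, and set
$$F(z,q)=q_t+H(x,p),\qquad \mathcal O=\{(t,x):0<t<T,\ V(t,x)<g(x)\}.$$
A characteristic lifts to the curve
$$\iota(t,\xi)=\big(t,X(t;\xi);\ -H(X,P),\ P(t;\xi)\big),$$
which is an integral curve of the Hamiltonian vector field of $F$ inside $\{F=0\}$. We begin with a standard verification argument.

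**Lemma A.1.** *Let $\Omega=[t_1,T]\times K$ with $K$ compact, and let $w\in C^1(\Omega)$, $\eta,\eta'\ge0$ and $\mu>0$.*

*(a) If $F(z,dw)\ge-\eta$ on $\Omega$, there is a feedback $\kappa$ such that $\frac d{ds}w(s,x(s))\ge-\eta-\mu$ along every $\kappa$-trajectory in $\Omega$.*

*(b) If $R[w]\le\eta$ on $\Omega$ and $w(T,\cdot)\ge\ell-\eta'$ on $K$, there is a feedback $\delta$ such that every $\delta$-trajectory from $(t,x)$ that stays in $\Omega$ has*
$$J\le w(t,x)+\max\{\eta,\eta'\}+(T-t)(\eta+\mu).$$

*Proof.* Cover $\Omega$ by finitely many open sets, on each of which a fixed $u_i$ maximizes $\langle\nabla w,f_1(x,\cdot)\rangle$ to within $\mu$. Add the complement of $\Omega$ with an arbitrary control, and take a smooth partition of unity $\{\rho_i\}$. By convexity, $\kappa=\sum_i\rho_if_1(x,u_i)$ is a feedback. Along its trajectories in $\Omega$ we have $\frac d{ds}w\ge F(z,dw)-\mu$, which proves (a).

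The same construction gives $\delta$ with $\frac d{ds}w\le F(z,dw)+\mu$. Let $\tau$ be the first time at which $g-w\le\eta$, or $\tau=T$ if there is none. Before $\tau$, the bound $R[w]\le\eta$ forces $F(z,dw)\le\eta$. Also $J\le w(\tau,x(\tau))+\max\{\eta,\eta'\}$. Integrating up to $\tau$ proves (b). ∎

**Lemma A.2.** *Let $\xi\in\mathcal R_t$ for some $t<T$. Near $(T,\xi)$ the function $V$ is smooth, it satisfies $V(s,X(s;\xi'))=\ell(\xi')$, and $\iota$ parametrizes the graph of $dV$. In the tube problem, $V<\ell$ there for $s<T$.*

*Proof.* The method of characteristics gives a smooth local solution $W$ of $F(z,dW)=0$ with $W(T,\cdot)=\ell$, whose differential is parametrized by $\iota$. It is constant along characteristics because $\langle p,H_p\rangle=H$. In the tube problem $\partial_tW=-H>0$, so $W<\ell$ for $s<T$. Thus $R[W]=0$ on a set $[t_1,T]\times K$, where $K$ is a small ball about $\xi$.

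All trajectories starting sufficiently near $(T,\xi)$ stay in this set. Lemma A.1 with $\eta=\eta'=0$, together with (3.2), gives $|V-W|\le\mu T$ there for every $\mu>0$. ∎

We next recall the sheaf theory that we need. Let $k=\mathbb Z/2$. For a sheaf $\mathcal F$ of $k$-vector spaces on a manifold $Y$, let $SS(\mathcal F)\subset T^*Y$ be its microsupport, and let $\dot{SS}(\mathcal F)$ be the part outside the zero section. We use the following published results.

- **(S1)** If $\varphi$ is smooth and $0$ is a regular value, then $\dot{SS}(k_{\{\varphi\ge0\}})=\{(y;c\,d\varphi(y)):\varphi(y)=0,\ c>0\}$, and this sheaf is simple there [10, Proposition 5.3.3 and §7.5].
- **(S2)** In a short exact sequence, the microsupport of each term lies in the union of the other two. Also, $SS(\bigoplus_j\mathcal F_j)\subset\overline{\bigcup_jSS(\mathcal F_j)}$ [10, Proposition 5.1.3 and Exercise V.7; 13, §3].
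- **(S3)** If a smooth function $\Phi$ on an open subset of $T^*Y$ vanishes on $SS(\mathcal F)$, then within that open set $SS(\mathcal F)$ is invariant under the Hamiltonian flow of $\Phi$ [10, Proposition 6.5.2 and Theorem 6.5.4].
- **(S4)** The conic complex $\mu hom(\mathcal F,\mathcal F)$ on $T^*Y$ is supported on $SS(\mathcal F)$. The identity of $\mathcal F$ defines a global class of degree $0$ whose germ is nonzero at every point of $SS(\mathcal F)$ [10, §6.1].
- **(S5)** On an open part of $\dot{SS}(\mathcal F)$ that is a smooth Lagrangian submanifold, simplicity of $\mathcal F$ is a locally constant property. Where $\mathcal F$ is simple, the identity class identifies $\mu hom(\mathcal F,\mathcal F)$ with the constant sheaf $k$ on that submanifold [10, §7.5; 12, §1.4].
- **(S6)** Let $\dot\pi$ be the projection to $Y$ of the complement of the zero section. If $\mathcal F$ is cohomologically constructible, there is a distinguished triangle (Sato's triangle) [10, Proposition 4.4.2; 12, §1.3]
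$$R\mathcal Hom(\mathcal F,k_Y)\otimes\mathcal F\to R\mathcal Hom(\mathcal F,\mathcal F)\to R\dot\pi_*\mu hom(\mathcal F,\mathcal F)\xrightarrow{+1}.$$

Let $v$ be locally Lipschitz on an open subset of $\mathbb R^{1+n}$. Following [20], put $\mathcal F_v=k_{\{(z,r):\,r\ge v(z)\}}$ and
$$\partial v=\{(z,q):(z,v(z);-q,1)\in SS(\mathcal F_v)\}.$$
This set is closed and depends only locally on $v$. By (S1), it is the graph of $dv$ wherever $v$ is smooth. We denote its fiber over $z$ by $\partial v(z)$.

**Lemma A.3.** *Let $v$ be locally Lipschitz.*

*(a) If smooth functions $w_j$ converge uniformly to $v$ near $z$, then every $(z,q)\in\partial v$ is a limit of points $(z_j,dw_j(z_j))$ along a subsequence.*

*(b) The set $\dot{SS}(\mathcal F_v)$ consists of the covectors $(z,v(z);-cq,c)$ with $(z,q)\in\partial v$ and $c>0$.*

*(c) Let $\mathcal M$ be the complex on $\partial v$ induced by $\mu hom(\mathcal F_v,\mathcal F_v)$. Then $R\Gamma(\partial v(z);\mathcal M)\simeq k$ for every $z$.*

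*Proof.* We work on a small ball. After passing to a subsequence and subtracting constants, we may assume that $4^{-j}\le v-w_j\le3\cdot4^{-j}$. The open sets $U_j=\{r<w_j\}$ then increase to $U=\{r<v\}$. For each $j_0$ there is an exact sequence
$$0\to\bigoplus_{j\ge j_0}k_{U_j}\to\bigoplus_{j\ge j_0}k_{U_j}\to k_U\to0.$$
By (S2), the constant sheaves on an open set and on its complement have the same $\dot{SS}$. Hence, by (S1) and (S2), every point of $\dot{SS}(\mathcal F_v)$ is a subsequential limit of covectors
$$(z_j,w_j(z_j);-c_j\,dw_j(z_j),c_j),\qquad c_j>0.$$
This proves (a). If the $w_j$ are mollifications of $v$, their differentials are bounded. The last component of a nonzero limit is then positive, which proves (b).

The homeomorphism $(z,r)\mapsto(z,r-v(z))$ takes the epigraph to a closed half-space. It follows that $\mathcal F_v$ is cohomologically constructible, that $R\mathcal Hom(\mathcal F_v,k)\simeq k_{\{r>v\}}$, and that $R\mathcal Hom(\mathcal F_v,\mathcal F_v)\simeq\mathcal F_v$. At $(z,v(z))$, the first two terms in (S6) therefore have stalks $0$ and $k$. By (b) and proper base change for the cosphere bundle, the third has stalk $R\Gamma(\partial v(z);\mathcal M)$. This proves (c). ∎

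The feedbacks enter through two consequences of dynamic programming. Along a $\kappa$-trajectory and a $\delta$-trajectory respectively, for $s<s'$,
$$V^-_\kappa(s,x(s))\le V^-_\kappa(s',x(s')),\qquad V^+_\delta(s,x(s))\ge\min\Big\{\min_{[s,s']}g(x(\cdot)),\ V^+_\delta(s',x(s'))\Big\}.\tag{A.1}$$
In particular, $V^+_\delta$ is nonincreasing along a $\delta$-trajectory on any interval on which $V_\delta^+<g$.

**Lemma A.4.** *Assume* (III). *Then $F=0$ on $\partial V$ over $\mathcal O$. Moreover, consider an integral curve of the Hamiltonian field of $F$ that lies over $\mathcal O$, in the region where $H$ is smooth. If it meets $\partial V$, then it lies in $\partial V$, and $V$ is constant along it.*

*Proof.* Fix a closed ball in $\mathcal O$. By (III) and (3.2), there are feedbacks for which $V^-_\kappa$ and $V^+_\delta$ are arbitrarily close to $V$ near this ball. In particular, we may assume $V^+_\delta<g$ there. Applying (A.1) to constant inputs gives, almost everywhere near the ball and for all $u$ and $d$,
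$$\partial_tV^-_\kappa+\langle\nabla V^-_\kappa,\kappa+f_2(x,d)\rangle\ge0,\qquad\partial_tV^+_\delta+\langle\nabla V^+_\delta,f_1(x,u)+\delta\rangle\le0.$$
For fixed feedbacks the gradients are bounded, and the coefficients are uniformly continuous, uniformly in $u$ and $d$. These linear inequalities therefore survive mollification, with an error that tends to zero with the mollification radius. We obtain smooth $w^\pm_j\to V$, uniformly on the ball, with
$$F(z,dw_j^-)\ge-1/j,\qquad F(z,dw_j^+)\le1/j.$$
Lemma A.3(a), applied to each sequence, gives $F\ge0$ and $F\le0$ on $\partial V$.

Use coordinates $(z,r;\zeta,\rho)$ on $T^*(\mathcal O\times\mathbb R)$. By Lemma A.3(b) and homogeneity, $\Phi=-F(z,-\zeta)$ vanishes on $\dot{SS}(\mathcal F_V)$. Its Hamiltonian flow keeps $r$ and $\rho$ constant, and moves $(z,-\zeta)$ by the Hamiltonian flow of $F$. The remaining assertions follow from (S3). ∎

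*Proof of Theorem 4.1.* If $h_1,h_2\le e$, then $w^\pm=w\pm e(1+T-t)$ are upper and lower certificates. Hence (I) implies (II).

Given $K$, take certificates on a compact set that contains all trajectories from $K$. Lemma A.1 gives feedbacks with $V^-_\kappa\ge w^--\mu T$ and $V^+_\delta\le w^++\mu T$ on $[0,T]\times K$. Hence (II) implies (III).

Now assume (III), and let $0<t<T$ and $\xi\in\mathcal R_t$. We claim that, for $t\le s<T$,
$$V(s,X(s;\xi))=\ell(\xi)\qquad\text{and}\qquad\iota(s,\xi)\in\partial V.\tag{A.2}$$
The set of such $s$ is closed in $[t,T)$, and it is nonempty by Lemma A.2. At any time in this set, regularity gives $V=\ell(\xi)<g(X(s;\xi))$, so the characteristic lies over $\mathcal O$. By Lemma A.4 the set is also open. This proves (A.2), and with it (a).

Next we identify $\partial V$ near $\iota(s,\xi)$. Choose $s'<T$ so close to $T$ that Lemma A.2 applies. The Hamiltonian flow of $F$ for time $s'-s$ maps a small neighborhood of $\iota(s,\xi)$ diffeomorphically onto a neighborhood of $\iota(s',\xi)$. It does so along curves that lie over $\mathcal O$, in the region where $H$ is smooth. By Lemma A.4, this map and its inverse preserve $\partial V$. Near $\iota(s',\xi)$, the set $\partial V$ is the graph of the smooth form $dV$, parametrized by $\iota$. Thus $\partial V$ is a smooth Lagrangian submanifold near $\iota(s,\xi)$, again parametrized by $\iota$.

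The map $\iota$ is injective by uniqueness for the characteristic equations. It is therefore a homeomorphism from the open set $\{(s,\xi):0<s<T,\ \xi\in\mathcal R_s\}$ onto an open subset $\Lambda$ of $\partial V$. By (A.2) and Lemma A.3(b), the part of $\dot{SS}(\mathcal F_V)$ corresponding to $\Lambda$ is a smooth conic Lagrangian submanifold.

Each point of $\Lambda$ is joined within $\Lambda$, along its characteristic, to the region where $V$ is smooth. There $\mathcal F_V$ is simple by (S1). Hence (S5) gives
$$\mathcal M|_\Lambda\simeq k_\Lambda.$$

Finally, let $Z'\subset Z(t,x)$ be nonempty, compact and relatively open. Then $\iota(\{t\}\times Z')$ is open and closed in $\partial V(t,x)$. Let $E$ be its complement in this fiber. Lemma A.3(c) gives
$$k\simeq R\Gamma(Z';k)\oplus R\Gamma(E;\mathcal M).$$
Since $H^0(Z';k)\ne0$, the set $Z'$ has the cohomology of a point and $R\Gamma(E;\mathcal M)=0$. The identity class thus vanishes on $E$. By (S4), $E$ is empty, so $Z'=Z(t,x)$. This proves (b). ∎

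For Theorem 4.2 we need one more published fact: *a nonempty compact real-analytic set of dimension $m$ has nonzero mod $2$ homology in degree $m$* [7]. Such sets are triangulable, so one that has the mod $2$ cohomology of a point is a single point.

*Proof of Theorem 4.2.* We first show that Assumption B implies
$$V(t,x)<g(x)\qquad\text{whenever }t<T\text{ and }V(t,x)\notin\Sigma.\tag{A.3}$$
Only the tube problem needs an argument. There $V\le\ell$, and $V$ is nondecreasing in $t$ because the dynamics are autonomous. If $V(t,x)=\ell(x)\notin\Sigma$, then $x\in N$, so $x\in\mathcal R_s$ for $s$ near $T$. Lemma A.2 gives $V(t,x)\le V(s,x)<\ell(x)$ for $s<T$ close enough to $T$, which is a contradiction.

By Theorem 4.1, it remains to prove (III) $\Rightarrow$ (IV) $\Rightarrow$ (I). Assume (III).

*Step 1: $N\subset\mathcal R_t$ for all $t>0$.* Again only the tube problem needs an argument. Let $\xi\in N$. We have $\ell(X(s;\xi))>\ell(\xi)$ for $s$ just below $T$. If this inequality fails at a positive time, let $s_*<T$ be the last time of equality. Then $\xi\in\mathcal R_s$ for all $s>s_*$. Theorem 4.1(a) and continuity give
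$$V(s_*,X(s_*;\xi))=\ell(\xi)=\ell(X(s_*;\xi)),$$
which contradicts (A.3).

*Step 2: $X(t;\cdot)$ is injective on $N$.* Let $0<t<T$, $\xi\in N$ and $x=X(t;\xi)$. By Step 1 and Theorem 4.1(a), $Z(t,x)$ is the zero set in $N$ of the analytic map $X(t;\cdot)-x$. It lies in the closed set $\{\ell=\ell(\xi)\}\subset N$, so it is closed. It is bounded because $|H_p|$ grows at most linearly in $x$. Thus $Z(t,x)$ is a compact real-analytic set. By Theorem 4.1(b) it has the cohomology of a point, so it equals $\{\xi\}$.

*Step 3: $V$ is $C^1$ on the region swept by the characteristics.* Let $G$ be the image of $(0,T]\times N$ under $\Psi(t,\xi)=(t,X(t;\xi))$. By Step 2 and invariance of domain, together with the inverse function theorem at $t=T$, the set $G$ is open in $(0,T]\times\mathbb R^n$ and $\Psi$ is a homeomorphism onto it. Hence $\iota\circ\Psi^{-1}$ is a continuous covector field on $G$.

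By Sard's theorem, almost every point of $G$ is a regular value of $\Psi$. Near such a point $V$ is smooth by (A.2), so $\partial V$ is the graph of $dV$ there. By (A.2) again, $dV$ equals our covector field at that point. A locally Lipschitz function whose differential agrees almost everywhere with a continuous field is $C^1$.

*Step 4: $G$ is all of $G'=\{0<t\le T,\ V\notin\Sigma\}$.* We know that $G$ is an open subset of $G'$. If $\Psi(t_j,\xi_j)\to z\in G'$, then the $\xi_j$ are bounded and $\ell(\xi_j)\to V(z)\notin\Sigma$. A subsequence converges in $N$, so $z\in G$. Thus $G$ is also closed in $G'$. It contains $\{T\}\times N$, so it suffices to join each $z\in G'$ to time $T$ by a path on which $V$ is constant.

Choose feedbacks with $V^+_{\delta_j}-V^-_{\kappa_j}\to0$ locally uniformly. A subsequence of the solutions of $\dot x=\kappa_j+\delta_j$ from $z$ converges uniformly to a path $\gamma$. By (A.1), $V$ is nondecreasing along $\gamma$. Let $s_*$ be the last time at which it equals $V(z)$, and suppose that $s_*<T$. By (A.3), $V<g$ along $\gamma$ on a short closed interval beginning at $s_*$. For large $j$, the function $V^+_{\delta_j}$ is then below $g$, and hence nonincreasing, along the $j$th trajectory on this interval. In the limit $V$ remains equal to $V(z)$ beyond $s_*$, a contradiction. This completes the proof of (IV).

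Conversely, assume (IV). By (A.3) and the viscosity property, $F(z,dV)=0$ on $G'$. Choose a smooth $\chi:\mathbb R\to\mathbb R$ that is constant near each point of $\Sigma$, with $0\le\chi'\le1$ and $|\chi(r)-r|\le\varepsilon$. Then $\chi\circ V$ is $C^1$ on $(0,T]\times\mathbb R^n$. By homogeneity it satisfies $F=0$ there. Put
$$w(t,x)=\chi\big(V(t+\varepsilon(T-t),x)\big).$$
This function is $C^1$ on $[0,T]\times\mathbb R^n$, with $|w(T,\cdot)-\ell|\le\varepsilon$ and $g-w\ge-\varepsilon$. On $[0,T]\times K$ we also have $|F(z,dw)|\le C_K\varepsilon$, where $C_K$ is a Lipschitz constant of $V$ in time. Therefore $L_K(w)\to0$ as $\varepsilon\to0$, and (I) follows from $C^1$-density. ∎

*Proof of Theorem 5.1.* Fix $\mu>0$. Let $\kappa$ and $\delta$ be the feedbacks of Lemma A.1, with $\eta=h_2$ and $\eta'=h_1$. We start at time $\frac12$ and write $\tau\in[0,\frac12]$ for the elapsed time.

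In a fixed frame, place the evader at the origin with heading $\alpha\in[-\frac32,\frac32]$, and the pursuer at $(\frac34,0)$ with heading $\pi$. Let $(A,B)$ be the pursuer's position minus the evader's, so that $\ell=\sqrt{A^2+B^2}-\frac14$. The relative state lies in $K$ whenever $A^2+B^2\le1$.

*First play.* The evader uses $\kappa$ and the pursuer flies straight. If $\psi$ is the evader's heading, then $|\psi'|\le3$ and
$$A(\tau)=\tfrac34-\tfrac34\int_0^\tau(1+\cos\psi),\qquad B(\tau)=-\tfrac34\int_0^\tau\sin\psi.$$
Since $0\le A\le\frac34$ and $|B|\le\frac38$, the state stays in $K$.

The number $B(\frac12)$ depends continuously on $\alpha$. It is nonpositive for $\alpha=\frac32$, since then $\psi\in[0,3]$, and likewise nonnegative for $\alpha=-\frac32$. Fix $\alpha$ with $B(\frac12)=0$, and let $z_0$ be the corresponding initial point.

Now $\sin\psi$ is $3$-Lipschitz and has mean zero on $[0,\frac12]$. Hence $|\sin\psi|\le\frac34$, and the mean of $\sin^2\psi$ is
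$$2\int_0^{1/2}\!\!\int_0^{1/2}\big(\sin\psi(\sigma)-\sin\psi(\tau)\big)^2d\sigma\,d\tau\le18\int_0^{1/2}\!\!\int_0^{1/2}(\sigma-\tau)^2d\sigma\,d\tau=\tfrac3{16}.$$
As $\cos\psi(0)>0$, continuity gives $\cos\psi\ge\sqrt7/4$ throughout. Using $1-\cos\psi=\sin^2\psi/(1+\cos\psi)$, we find that the final distance is
$$A(\tfrac12)=\tfrac34\int_0^{1/2}(1-\cos\psi)\le\frac38\cdot\frac{3/16}{1+\sqrt7/4}<0.0424.\tag{A.4}$$
If $z_1$ is the final point of this play, Lemma A.1(a) gives
$$w(z_0)\le w(z_1)+\tfrac12(h_2+\mu).\tag{A.5}$$

*Second play.* From $z_0$ the evader turns at the maximal rate, so that $|\psi(\tau)|=|\alpha|+3\tau\le3$. Whatever the pursuer does,
$$A(\tau)\ge\tfrac34-\tfrac34\int_0^\tau(1+\cos3\sigma)\,d\sigma\ge\tfrac38-\tfrac14\sin\tfrac32>0.1256.\tag{A.6}$$
The pursuer's heading differs from $\pi$ by at most $3\tau$. This gives $|B|\le\frac38+\frac14$, and it also gives $A\le\frac34$, because
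$$\int_0^\tau\big(\cos3\sigma+\cos(|\alpha|+3\sigma)\big)d\sigma=\tfrac23\cos\tfrac\alpha2\Big(\sin\big(3\tau+\tfrac{|\alpha|}2\big)-\sin\tfrac{|\alpha|}2\Big)\ge0.$$
Since $(\frac34)^2+(\frac58)^2<1$, the state again stays in $K$.

Let the pursuer use $\delta$ in the second play. Lemma A.1(b) and (A.6) give
$$0.1256-\tfrac14\le w(z_0)+\max\{h_1,h_2\}+\tfrac12(h_2+\mu).$$
Also $w\le\ell+h_2$, so (A.4) gives $w(z_1)\le0.0424-\frac14+h_2$. Combining these with (A.5) and letting $\mu\to0$, we obtain $0.0832\le h_1+3h_2$. This proves (a).

For (b), note that (A.6) gives $V(z_0)\ge0.1256-\frac14$, while (A.4) gives $V(z_1)\le0.0424-\frac14$. If $|w-V|\le0.039$, then (A.5) yields $0.0832\le0.078+\frac12h_2$ as $\mu\to0$. Hence $L_K(w)\ge150h_2\ge1.56$. The constant $-\frac14$ has $h_2=0$ and $h_1=\sqrt2<1.56$. ∎
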